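# A Dichotomy for Lifted Inference in the Probabilistic Description Logic $\mathcal{BALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian description logics attach to each axiom a context whose probability is given by a Bayesian network. When the knowledge concerns $n$ similar objects, the network has variables for every object and every pair of objects, and it has exponentially many worlds. In this paper we determine for which ontologies and queries this symmetry makes exact inference tractable. We consider $\mathcal{BALC}$ knowledge bases generated by a template, in which variables are indexed by at most two objects and each object contributes a fixed number of individuals. Fix an $\mathcal{ALC}$ TBox and a union of conjunctive queries. If together they can be rewritten into a union of acyclic conjunctive queries, then for every template the probability of entailment is computable in time polynomial in $n$ and in the size of the probability tables. In every other case there is a template for which the problem, with the tables as part of the input, is $\#\mathrm P_1$-hard. For inconsistency and instance queries, the dividing line is first-order rewritability.

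## 1 Introduction

Description logics (DLs) are the standard languages for writing ontologies, and a long line of work extends them with probabilities. In Bayesian DLs (Ceylan and Peñaloza 2017), each axiom is tied to a context, and a Bayesian network (BN) says how likely the contexts are. Botha, Meyer and Peñaloza (2020) developed this idea for $\mathcal{ALC}$, and proved that reasoning in the resulting logic $\mathcal{BALC}$ is ExpTime-complete. They asked for richer query languages, and expected that efficiency would require restrictions on the logic or on the probabilistic model.

Their running example concerns the drinking water of one house chosen at random. A water supplier, however, deals with $n$ houses, each described by the same small network, and with uncertain connections between them. The whole knowledge base is then given by a fixed template, a few probabilities, and the number $n$. Inference is called *lifted* if it takes time polynomial in $n$, although there are $2^{\Theta(n^2)}$ worlds. We ask which ontologies and queries allow this.

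Complete classifications are known for independent facts with individually given probabilities. They cover unions of conjunctive queries (Dalvi and Suciu 2012), queries mediated by lightweight ontologies (Jung and Lutz 2012), and all homomorphism-closed queries on graphs (Amarilli and Ceylan 2022). Their hardness proofs write an arbitrary graph into the data, which a template cannot do.

For symmetric models, the known results concern particular fragments and examples. Lifted inference is possible for two-variable first-order logic (Van den Broeck 2011; Van den Broeck et al. 2014), also with counting quantifiers (Kuželka 2021). It remains possible if one relation is required to be connected or acyclic (Malhotra et al. 2025; Kuang et al. 2024). Cozman and Mauá (2018) study BNs specified in such languages, including DLs, under a closed-domain semantics. Hardness is measured by $\#\mathrm P_1$, the class of counting problems with unary input. Beame et al. (2015) constructed one hard three-variable sentence and one hard conjunctive query, and Kuang et al. (2025) proved hardness for two linear orders and for two acyclic relations. These results do not classify entailment from an ontology, which quantifies over all models and can be recursive.

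In this paper we give such a classification. As our main result (Theorem 18), we show that each pair of an $\mathcal{ALC}$ TBox and a union of conjunctive queries falls into one of two cases. Either it can be rewritten into a union of acyclic conjunctive queries, and inference is lifted for every template, or inference is $\#\mathrm P_1$-hard for some template. Thus, unless all of $\#\mathrm P_1$ is tractable, two-variable counting already handles every such query that can be lifted for all templates. The case of the empty TBox is a dichotomy for plain unions of conjunctive queries over unary and binary relations.

The lower bound uses two features of the model. First, the tables are part of the input. They can be fixed if we allow computable real entries and ask for exponentially small error. Second, an object may consist of several individuals, and several assertions may share a context. In particular, we do not settle the question of Beame et al. about cyclic queries over symmetric *independent* facts.

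The proof has two parts. We first show that connectivity and triangle tests are both hard over templates, because signed sums of either test single out grids. We then show that every query without an acyclic rewriting can perform one of the two tests.

## 2 Preliminaries

We recall the notions and published results that we need. For the syntax and semantics of $\mathcal{ALC}$ we follow Botha et al. (2020). We write $[n]=\{1,\dots,n\}$, and all graphs and structures are finite.

### 2.1 Bayesian Knowledge Bases

A BN $\mathcal B$ defines a distribution $P_{\mathcal B}$ on the valuations of its variables, called *worlds*, as a product of conditional probability tables. A *context* is a set of variable–value pairs. A *knowledge base* (KB) $\mathcal K=(\mathcal O,\mathcal B)$ has a finite set $\mathcal O$ of $\mathcal{ALC}$ axioms labelled with contexts. The *restriction* $\mathcal O_\omega$ consists of the axioms whose context holds in the world $\omega$. For a Boolean query $q$, let
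$$P_{\mathcal K}(q)=\sum_{\omega:\ \mathcal O_\omega\models q}P_{\mathcal B}(\omega).$$

For consistent KBs, this agrees with the infimum over probabilistic models used by Botha et al. They regard the whole KB as inconsistent when some world of positive probability has an inconsistent restriction. Here such a world entails every query and contributes its own weight. For $q=\mathsf{false}$, we thus obtain the probability of their inconsistency context $\phi^\bot_{\mathcal K}$.

### 2.2 Ontology-Mediated Queries

Let $\Sigma$ be a finite set of concept and role names. An *ABox* is a finite set of assertions $A(b)$ and $r(b,c)$ with $A,r\in\Sigma$. A *conjunctive query* (CQ) is an existentially closed conjunction of atoms over variables and individual names. A *UCQ* is a finite disjunction of CQs.

An *ontology-mediated query* (OMQ) is a triple $Q=(\mathcal T,\Sigma,q)$, where $\mathcal T$ is an $\mathcal{ALC}$ TBox and $q$ is a UCQ. We write $\mathcal A\models Q$ if $\mathcal T\cup\mathcal A\models q$. The empty disjunction expresses inconsistency, and an instance query $C(a)$ is expressed by giving $C$ a fresh name.

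Throughout, $\mathbf a$ is the tuple of individual names in $q$. We view an ABox as a relational structure containing $\mathbf a$, and allow individuals that occur in no assertion. Every OMQ is *closed under homomorphisms*: if $\mathcal A\models Q$ and $\mathcal A$ maps homomorphically to $\mathcal A'$, fixing $\mathbf a$, then $\mathcal A'\models Q$. Indeed, composing with the homomorphism turns a model of $\mathcal A'$ into a model of $\mathcal A$.

Bienvenu et al. (2014) showed that every OMQ is definable in monadic disjunctive Datalog. Taking sets of auxiliary predicates as colours gives the following form of their result.

**Proposition 1.** *For every OMQ $Q$ there are finitely many colours and finitely many* patterns, *which are coloured $\Sigma$-structures with a distinguished tuple, with the following property. We have $\mathcal A\not\models Q$ iff the individuals of $\mathcal A$ can be coloured so that no pattern has a colour-preserving homomorphism to $\mathcal A$ sending its tuple to $\mathbf a$.*

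We call such a colouring *valid*.

### 2.3 Counting

The class $\#\mathrm P_1$ consists of the functions that count the accepting runs of a nondeterministic polynomial-time machine on unary inputs. It has complete functions (Valiant 1979; Beame et al. 2015). If all its functions are computable in polynomial time, then $\mathrm{NE}=\mathrm E$. Hardness always refers to polynomial-time Turing reductions.

Give each predicate two rational weights, one for its true ground atoms and one for its false ground atoms. The weight of a structure is the product of the weights of all ground atoms.

**Proposition 2** (Van den Broeck et al. 2014; Beame et al. 2015)**.** *For each fixed two-variable first-order sentence with equality, the total weight of its models over $[n]$ is computable in time polynomial in $n$ and in the size of the weights.*

## 3 Templates

A template repeats a BN and a set of labelled assertions over a population, in the manner of plate models (Buntine 1994).

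**Definition 3 (template).** A *template* $\Pi$ over $\Sigma$ consists of the following.

1. A finite ordered set of variable symbols of the forms $Z$, $X(x)$ and $Y(x,y)$. Each has a finite set of values and a list of parents. The parents of a symbol are earlier symbols, applied to distinct indices among its own. Symbols without indices are called *global*.
2. A finite set of labelled $\Sigma$-assertions. Their arguments are individual names or terms $f(x)$, $f(y)$, and their contexts use variable symbols with indices among $x,y$.

Let $\mathcal T$ be a TBox, and let $\mathbf p$ give one conditional probability table for each symbol. The KB $\mathcal K(n,\mathbf p)$ is obtained by replacing the indices with distinct elements of $[n]$ in all possible ways, and adding $\mathcal T$ with the empty context. All instances of a symbol share its table, and each $f(i)$ is a new individual name.

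We call the elements of $[n]$ *objects*.

**Definition 4 (inference).** For an OMQ $Q=(\mathcal T,\Sigma,q)$ and a template $\Pi$ over $\Sigma$, the problem $\mathrm{Inf}(Q,\Pi)$ is to compute $P_{\mathcal K(n,\mathbf p)}(q)$, given $n$ in unary and rational tables $\mathbf p$.

**Example 5.** Let the objects be houses. The variable $L(x)$ says that house $x$ has lead pipes, and its parent is a variable for the age of the house. The variable $Y(x,y)$ says that $x$ is supplied from $y$, and $W(x)$ says that $x$ supplies the school. The assertions are
$$\mathsf{Lead}(\mathit{pipe}(x))^{L(x)},\qquad \mathsf{fedBy}(\mathit{tank}(x),\mathit{pipe}(x))^{\emptyset},$$
$$\mathsf{fedBy}(\mathit{pipe}(x),\mathit{tank}(y))^{Y(x,y)},\qquad \mathsf{fedBy}(\mathit{school},\mathit{tank}(x))^{W(x)}.$$

The following property will separate the easy queries from the hard ones.

**Definition 6 (tree-rewritable).** The *graph* of a CQ has the variables as vertices, and joins two distinct variables if they occur in a common atom. The CQ is *acyclic* if this graph is a forest. An OMQ is *tree-rewritable* if it holds in exactly the same ABoxes as some finite disjunction of acyclic CQs, evaluated without a TBox.

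Individual names, atoms $r(z,z)$, and several atoms on the same two variables do not create cycles.

**Example 7.** Let $q=\mathsf{Unsafe}(\mathit{school})$. With the TBox $\{\exists\mathsf{fedBy}.\exists\mathsf{fedBy}.\mathsf{Lead}\sqsubseteq\mathsf{Unsafe}\}$, the OMQ is tree-rewritable. With the TBox $\{\mathsf{Lead}\sqsubseteq\mathsf{Unsafe},\ \exists\mathsf{fedBy}.\mathsf{Unsafe}\sqsubseteq\mathsf{Unsafe}\}$, it has no first-order rewriting at all. The CQ asking for a directed $\mathsf{fedBy}$-triangle, with the empty TBox, is first-order but not tree-rewritable.

## 4 Tractable Queries

The upper bound is a translation into two-variable logic.

**Theorem 8.** *If $Q$ is tree-rewritable, then $\mathrm{Inf}(Q,\Pi)$ is solvable in polynomial time for every template $\Pi$.*

*Proof.* The global variables have a fixed number of valuations, so we may condition on one of them. Introduce a predicate for each remaining symbol and each of its values. A two-variable sentence says that every variable takes exactly one value, and that the binary predicates are false on the diagonal.

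For each table entry, add a predicate that holds exactly at those tuples of distinct objects where the variable and its parents take the values of that entry. Its true atoms have the entry as their weight, and all other weights are $1$. The models over $[n]$ now correspond to the worlds, and their weights are the probabilities.

It remains to express an acyclic CQ. For each of its variables, choose either an individual name of $\Pi$ or $Q$, or a function symbol $f$. In the second case the variable stands for some $f(i)$, and we let it range over $[n]$. There are finitely many choices.

For each choice, an atom of the CQ holds iff some labelled assertion of $\Pi$ has a matching instance whose context is true. This is a two-variable formula whose free variables occur in the atom. The graph of the remaining variables is a forest, so they can be quantified from the leaves to the roots, alternating between two variable names. Proposition 2 now applies. ∎

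## 5 Paths and Triangles

We next identify two sources of hardness. Both are stated in terms of local translations from undirected graphs to ABoxes.

Suppose that each vertex of a graph $H$ has one of finitely many *kinds*. A *gadget* builds an ABox $\mathcal A(H)$ from three parts:

- fixed individuals, including $\mathbf a$, with fixed assertions;
- for each vertex, a set of new individuals with assertions about them and the fixed individuals, depending only on its kind;
- for each edge, assertions between the individuals of its two ends, depending only on their kinds.

A graph with kinds $0,1,2$ is *thin* if adjacent vertices have different kinds and no vertex has two neighbours of the same kind.

**Definition 9 (detection).** An OMQ $Q$ *detects paths* if there is a gadget with the kinds $s$, $t$ and *ordinary* such that, for every graph $H$ with exactly one vertex $s$ and one vertex $t$, we have $\mathcal A(H)\models Q$ iff $s$ and $t$ are connected. It *detects triangles* if there is a gadget such that, for every thin graph $H$, we have $\mathcal A(H)\models Q$ iff $H$ has a triangle.

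Like Kuang et al. (2025), we reduce from counting tilings. A *tile system* is a finite set $\Theta$ with two relations $C_h,C_v\subseteq\Theta^2$. A *layout* on $[n]$ consists of a map $\tau:[n]\to\Theta$ and three permutations $h,v,d$ without fixed points, such that
$$(\tau(i),\tau(h(i)))\in C_h\quad\text{and}\quad(\tau(i),\tau(v(i)))\in C_v\qquad\text{for all } i.$$
The layout is *flat* if $d=v\circ h=h\circ v$.

**Lemma 10.** *For some tile system, it is $\#\mathrm P_1$-hard to count the flat layouts on $[n]$ in which each tile occurs a prescribed number of times, all numbers being given in unary.*

*Proof.* Let $F$ be $\#\mathrm P_1$-complete, and take a one-tape machine that has $F(u)$ accepting runs on input $1^u$. The usual encoding of runs by tiles gives a tile system, subsets $\mathit{Row},\mathit{Col},\mathit{In}\subseteq\Theta$, and a polynomial $m=m(u)\ge2$ with the following properties.

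- Tiles related by $C_h$ agree on membership in $\mathit{Row}$, and tiles related by $C_v$ agree on membership in $\mathit{Col}$.
- $F(u)$ is the number of tilings of the torus $\mathbb Z_m\times\mathbb Z_m$ in which the $\mathit{Row}$ tiles fill exactly row $0$, the $\mathit{Col}$ tiles fill exactly column $0$, and $u$ cells carry $\mathit{In}$ tiles.

Here column $0$ is a wall, and row $0$ is an initial configuration whose input cells are the $\mathit{In}$ tiles. Each further row records one transition, and accepting configurations repeat. Row $0$ may follow any row that has no head in a non-accepting state.

A *corner* is an element whose tile is in $\mathit{Row}\cap\mathit{Col}$. Consider a connected flat layout with exactly one corner $o$. The group generated by $h$ and $v$ is abelian and transitive. The $h$-orbit of $o$ carries $\mathit{Row}$ tiles and its $v$-orbit carries $\mathit{Col}$ tiles, so these orbits meet only in $o$. If they have lengths $a$ and $b$, then $(i,j)\mapsto h^iv^j(o)$ identifies the layout with $\mathbb Z_a\times\mathbb Z_b$. A $\mathit{Row}$ tile outside row $0$, or a $\mathit{Col}$ tile outside column $0$, would create a second corner. Hence there are exactly $(m^2)!\,F(u)$ such layouts with $m$ $\mathit{Row}$ tiles, $m$ $\mathit{Col}$ tiles and $u$ $\mathit{In}$ tiles.

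Finally, consider exponential generating functions with one variable per tile. Let $E_0$ count the flat layouts without corners, $E_1$ those with one corner, and $E$ the connected ones with one corner. Splitting off the component of the corner gives $E_1=E\cdot E_0$. The constant term of $E_0$ is $1$ and the number of variables is fixed. So the coefficients of $E$ up to degree $m^2$ are computable in polynomial time from those of $E_0$ and $E_1$. ∎

A template sees only two objects at a time, so it cannot express flatness. The query will supply this condition.

**Theorem 11.** *If $Q$ detects paths or detects triangles, then $\mathrm{Inf}(Q,\Pi)$ is $\#\mathrm P_1$-hard for some template $\Pi$. The BN of $\Pi$ has no edges, and hardness holds even if the table entries are fractions written in unary.*

*Proof.* Fix the tile system of Lemma 10. A *sort* consists of a tile, four Boolean marks $S_1,S_2,T_1,T_2$, and six Boolean flags $\mathit{noOut}_e,\mathit{noIn}_e$ for $e\in\{h,v,d\}$. We identify a mark with the set of objects that carry it. The template has a variable $X(x)$ ranging over the sorts, and Boolean variables $Y_e(x,y)$ for $e\in\{h,v,d,R_1,R_2\}$. No variable has parents.

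A pair $(i,j)$ of distinct objects is *allowed* for $e\in\{h,v,d\}$ if $i$ does not have the flag $\mathit{noOut}_e$, $j$ does not have the flag $\mathit{noIn}_e$, and, when $e$ is $h$ or $v$, their tiles are related by $C_e$. All pairs of distinct objects are allowed for $R_1$ and $R_2$. The relation $e$ consists of the allowed pairs for which $Y_e$ is true. The sorts and the five relations form a *population*. Its *census* lists the number $n_\sigma$ of objects of each sort $\sigma$ and the size $m_e$ of each relation $e$.

*The assertions.* A population defines a graph $H$ with vertices $(k,c,i)$, where $k\in\{1,2\}$, $c\in\{0,1,2\}$ and $i\in[n]$. Put $(e_1,e_1')=(h,v)$ and $(e_2,e_2')=(v,h)$. We use three types of edges:

1. from $(k,0,i)$ to $(k,1,j)$, for $(i,j)\in e_k$;
2. from $(k,1,i)$ to $(k,2,j)$, for $(i,j)\in e_k'$;
3. from $(k,0,i)$ to $(k,2,j)$, for $(i,j)\in d$.

In the triangle case, $(k,c,i)$ has kind $c$, and an edge of type 3 is included only if $i\in T_k$.

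In the path case, all these edges are included and all these vertices are ordinary. We also join $(k,0,i)$ to $(k,0,j)$ if $(i,j)\in R_k$, to a new vertex $s$ if $i\in S_k$, and to a new vertex $t$ if $i\in T_k$.

In both cases, the presence of an edge is a fixed disjunction of contexts about at most two objects. Hence $\mathcal A(H)$ is generated by a template $\Pi$, which has one function symbol for each pair $(k,c)$ and each individual in the gadget of such a vertex.

*Fixing the census.* We use interpolation, as Kuželka (2021) does for cardinality constraints. Let $p_\sigma$ and $p_e$ be the table entries, and let $N_e$ be the number of pairs allowed for $e$, which is determined by the $n_\sigma$. A population has probability
$$\prod_\sigma p_\sigma^{n_\sigma}\ \prod_e p_e^{m_e}(1-p_e)^{N_e-m_e}.\tag{1}$$
For fixed $n$, the functions (1) of distinct censuses are linearly independent. Indeed, the monomials of degree $n$ are independent on the simplex, and for fixed $n_\sigma$ the remaining factors form a Bernstein basis.

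Let $P_n$ denote the probability of $q$, as a polynomial in the free table entries. It has a fixed number of variables and degree $O(n^2)$. We can therefore interpolate it from oracle calls at polynomially many points with polynomially bounded denominators. Expanding $1-P_n$ in the functions (1) gives, for each census, the number of populations with $\mathcal A(H)\not\models Q$.

*Forcing permutations.* Keep only the censuses with $m_h=m_v=m_d=n$, and weight each population by $-1$ for every flag that is set. This is the cancellation used in the Skolemisation of Van den Broeck et al. (2014). Fix the tiles, marks and relations, which determine $H$. If some object has no outgoing or no incoming pair in some $e\in\{h,v,d\}$, then the corresponding flag is free, and the contributions cancel. Otherwise no flag can be set, and $h,v,d$ are permutations.

Thus, for prescribed numbers of tiles, we can compute the sum over all layouts of
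$$w=\sum_{\substack{S_1,S_2,T_1,T_2,R_1,R_2\\ \mathcal A(H)\not\models Q}}(-1)^{|T_1|+|T_2|+|R_1|+|R_2|},$$
where we may also prescribe the sizes of the $S_k$ and $R_k$. Let $\pi_k=d^{-1}\circ e_k'\circ e_k$. The layout is flat iff $\pi_1$ and $\pi_2$ are both the identity. We now evaluate $w$ for $n\ge1$.

*The triangle case.* Prescribe $S_k=R_k=\emptyset$. The graph $H$ is thin, and it has a triangle iff some $T_k$ contains a fixed point of $\pi_k$. So $T_k$ ranges over all subsets of the points moved by $\pi_k$. Hence $w=1$ if the layout is flat, and $w=0$ otherwise.

*The path case.* Prescribe $|S_1|=|S_2|=1$. Let $H_k$ be the subgraph on the vertices with first coordinate $k$, and identify $i$ with $(k,0,i)$. The vertices $s$ and $t$ are disconnected iff, for both $k$, the set $T_k$ avoids the component of $S_k$ in $H_k$. So $w$ is a product of two factors, one for each $k$.

In the $k$-th factor, the sum over $T_k$ is $1$ if all vertices $(k,0,i)$ lie in one component of $H_k$, and $0$ otherwise. Now sum over $R_k$. Suppose first that $\pi_k(i)=j\ne i$ for some $i$. Then $i$ and $j$ are connected by edges of types 1–3. Adding or removing the pair $(i,j)$ in $R_k$ preserves connectivity and changes the sign, so the factor is $0$.

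Suppose next that $\pi_k$ is the identity. Then the edges of types 1–3 form $n$ disjoint triangles, and $R_k$ must form a connected graph on $[n]$. An edge of this graph arises from one or both of its orientations, with total weight $-1-1+1=-1$. The sum over $R_k$ is therefore
$$\sum_{G\text{ connected on }[n]}(-1)^{|E(G)|}=(-1)^{n-1}(n-1)!\,.$$
This classical identity holds because the signed count of all graphs has the exponential generating function $1+z$, so that of connected graphs has $\log(1+z)$. There are $n$ choices of $S_k$. Hence $w=(n!)^2$ if the layout is flat, and $w=0$ otherwise.

In both cases we obtain the number of flat layouts, and Lemma 10 applies. ∎

With one vertex per object, connectivity is tractable (Gilbert 1959; Malhotra et al. 2025). The proof above uses six. If we are free to choose the TBox, the six vertices can be represented by concept names of a single individual.

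**Corollary 12.** *There is a TBox consisting of axioms $\exists r.A\sqsubseteq B$ for which an instance query is $\#\mathrm P_1$-hard over a template with one individual per object.*

*Proof.* Let $f,g$ range over the six pairs $(k,c)$ and over $s,t$. Take the axioms $\exists r_{fg}.A_g\sqsubseteq A_f$ and the assertion $A_s(s)$. For each edge of the graph $H$ from the path case, with ends in positions $f$ and $g$, assert $r_{fg}$ and $r_{gf}$ in opposite directions between the corresponding individuals. Then $A_t(t)$ is entailed iff $s$ and $t$ are connected, and the rest of the proof of Theorem 11 is unchanged. ∎

The reduction varies the tables only to learn the polynomial $P_n$. By a Kronecker substitution, one well-chosen point suffices.

**Theorem 13.** *For each template constructed in Theorem 11 there are a constant $c$ and fixed tables, with polynomial-time computable real entries, such that approximating the probability of $q$ within $2^{-n^c}$, given only $n$ in unary, is $\#\mathrm P_1$-hard.*

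*Proof.* Let $p_1,\dots,p_r$ be the free table entries. The polynomial $P_n$ has integer coefficients. For some $\Delta$ polynomial in $n$, its degree is at most $\Delta$ and the absolute values of its coefficients sum to at most $2^\Delta$. Put $a_i=2^{2^i}$, and fix
$$p_j=\sum_{k\ge1}2^{-a_{kr+j}}.$$
These numbers sum to less than $1$, so they define tables.

Given $n$, take the least $k\ge1$ with $a_{kr}\ge10\Delta$. Put $a=a_{kr}$ and $b=a_{kr+r}$, so that $b$ is polynomial in $n$. Let $p^0_j$ be the sum of the first $k-1$ terms of $p_j$, and let $\delta_j$ be the $k$-th term.

The number $P_n(p^0+\delta)$ is a multiple of $2^{-\Delta b}$. It differs from $P_n(p)$ by at most $\Delta2^{\Delta+1}2^{-b^2}<2^{-\Delta b}/4$. So we recover it by rounding an approximation of $P_n(p)$ with error at most $2^{-\Delta b}/4$.

The polynomial $R(y)=2^{\Delta a}P_n(p^0+y)$ has integer coefficients of absolute value at most $2^{\Delta a+2\Delta}<2^{a^2}/2$. At $y=\delta$, its monomials evaluate to distinct powers of $2^{-a^2}$, because $a_{kr+1}=a^2$ and the ratios $a_{i+1}/a_i$ are integers exceeding $\Delta$ for $i\ge kr$. Its coefficients are thus the balanced digits of $R(\delta)$ in base $2^{a^2}$. This determines $P_n$. ∎

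## 6 Classification

We now show that every OMQ that is not tree-rewritable detects paths or triangles. We first separate the individuals $\mathbf a$, loops and parallel assertions from the graph structure of an ABox.

The *base* $D$ of an ABox is the set of its assertions that mention only $\mathbf a$. The other individuals are the vertices of a graph, in which two distinct individuals are adjacent if they occur in a common assertion. The *label* of a vertex $b$ records the assertions that involve $b$ and otherwise only $\mathbf a$. The label of an ordered edge $(b,c)$ records the labels of $b$ and $c$ and the assertions between them. There are finitely many labels, and each edge label $\ell$ has a converse $\ell^{-}$. A base $D$ and a *labelled graph* $G$ together determine an ABox. We write $Q_D(G)$ if this ABox satisfies $Q$.

A *multigraph* is defined like a labelled graph, except that it may have loops, and several edge labels on the same pair. We regard both as relational structures with one relation per label, and write $M\to B$ if there is a homomorphism.

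The first step follows the idea of Feder and Vardi (1998) that forbidden patterns behave like constraint satisfaction problems on graphs without short cycles.

**Lemma 14.** *For every base $D$ there are a number $g$ and a finite set $\mathfrak B_D$ of multigraphs, none of which maps to another, such that the following hold for every labelled graph $G$.*

1. *If $Q_D(G)$ fails, then $G\to B$ for some $B\in\mathfrak B_D$.*
2. *If $G\to B$ for some $B\in\mathfrak B_D$, and $G$ has no cycle of length at most $g$, then $Q_D(G)$ fails.*

*Proof.* Let $g\ge1$ bound the number of elements of the patterns in Proposition 1. Consider a labelled graph $G_0$ with a valid colouring of its ABox. The *type* of a vertex $x$ is the set of rooted, labelled and coloured trees with at most $g$ vertices that map to $G_0$ with the root at $x$. It determines the label and the colour of $x$. Identifying vertices of equal type gives a coloured multigraph $B$. Only finitely many $B$ arise in this way, and they satisfy (1).

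We claim that if such a tree maps to $B$ with its root at the type $\theta$, then it belongs to $\theta$. We argue by induction on the tree, the case of one vertex being clear. Consider a child of the root, mapped to $\theta'$. Its subtree belongs to $\theta'$. The edge used between $\theta$ and $\theta'$ comes from an edge of $G_0$, so the tree formed by the root and this one branch belongs to $\theta$. Every vertex of type $\theta$ therefore admits each of the branches, and hence the whole tree.

Now let $G\to B$, where $G$ has no cycle of length at most $g$. Colour $G$ through $B$, and colour $\mathbf a$ as for $G_0$. Suppose that some pattern maps into this coloured ABox. Its image outside $\mathbf a$ induces a forest in $G$ with at most $g$ vertices. By the claim, this forest maps to $G_0$, preserving labels and colours. So the pattern maps into the coloured ABox of $G_0$, a contradiction. This proves (2).

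Finally, forget the colours, and repeatedly discard a multigraph that maps to another one. This preserves (1) and (2). ∎

We call $D$ *exact* if (2) holds without the restriction on cycles. In that case, $Q_D(G)$ holds iff $G$ maps to no member of $\mathfrak B_D$.

If $D$ is not exact, then the query depends on short cycles. Opening up one of them may duplicate the others, so counting the cycles is of no use. We track their images in a fixed graph instead.

**Lemma 15.** *If some base $D$ is not exact, then $Q$ detects triangles.*

*Proof.* There are labelled graphs that satisfy $Q_D$ and map to a member of $\mathfrak B_D$. By Lemma 14, they all have girth at most $g$. Choose one, $J$, whose girth $g_0$ is as large as possible.

Call a pair $(G,\varphi)$ a *lift* if $G$ is a labelled graph and $\varphi:G\to J$ is a homomorphism that is injective on the neighbours of each vertex. A cycle of $G$ is then mapped to a closed walk without backtracking, and such a walk contains a cycle of $J$. So every cycle of $G$ of length at most $g_0$ has length exactly $g_0$, and is mapped bijectively onto a cycle of $J$. Let $\mathcal C(G,\varphi)$ be the set of cycles of $J$ obtained in this way. If $Q_D(G)$ holds, this set is nonempty, by the choice of $J$.

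Among the lifts that satisfy $Q_D$, which include $J$ itself, choose $(G,\varphi)$ with $\mathcal C(G,\varphi)$ minimal under inclusion. Pick a cycle $C$ in this set. Give two consecutive vertices of $C$ the kinds $1$ and $2$, and give all other vertices of $J$ the kind $0$. A vertex $z$ of $G$ inherits the kind of $\varphi(z)$.

For a thin graph $H$, define a labelled graph $G[H]$ as follows. Its vertices are the pairs $(z,x)$ where $z\in G$ and $x\in H$ have the same kind. Two pairs $(z,x)$ and $(z',x')$ are adjacent if $z,z'$ are adjacent in $G$, and $x,x'$ are equal or adjacent in $H$. All labels are taken from $G$. Together with $D$, this construction is a gadget.

If $H$ has a triangle, then its three vertices have distinct kinds, and $G[H]$ contains a copy of $G$. So $Q_D(G[H])$ holds.

Suppose that $H$ has no triangle. Since $H$ is thin, the projection from $G[H]$ to $G$ is injective on the neighbours of each vertex. Composing it with $\varphi$ gives a lift $(G[H],\varphi')$. A cycle of length $g_0$ in $G[H]$ is mapped injectively to $J$, and hence to $G$. Therefore $\mathcal C(G[H],\varphi')\subseteq\mathcal C(G,\varphi)$.

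Consider a cycle of $G[H]$ that is mapped bijectively onto $C$. Its vertices of kind $0$ form a nonempty path, along which the second coordinate is constant. This coordinate and those of the two remaining vertices would form a triangle in $H$. So there is no such cycle, and the inclusion is strict. By minimality, $Q_D(G[H])$ fails. ∎

For exact bases we use the theory of finite dualities. Let $B$ be a structure with unary and binary relations, and let $H$ be a graph with distinct vertices $s,t$. Define a structure on $V(H)\times B\times B$ as follows.

- A triple $(x,b,b')$ is in a unary relation if both $b$ and $b'$ are.
- A pair $((x,b,b'),(y,c,c'))$ is in a binary relation if $x,y$ are equal or adjacent, and both $(b,c)$ and $(b',c')$ are in that relation.

The structure $B\langle H\rangle$ is obtained by identifying all triples $(s,b,b')$ with the same $b$, and all triples $(t,b,b')$ with the same $b'$.

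**Proposition 16** (Larose et al. 2007; Nešetřil and Tardif 2000)**.** *Suppose that $B\langle H\rangle\to B$ for some path $H$ with ends $s$ and $t$. Then there is a finite set $\mathcal F$ of tree-shaped structures, without loops or parallel edges, such that a structure $M$ maps to $B$ iff no member of $\mathcal F$ maps to $M$.*

We say that $B$ has *finite duality* if such a set exists. Larose and Tesson (2009) used this characterisation to reduce connectivity to constraint satisfaction. To use their reduction, we must also remove loops and parallel edges by a local construction.

**Lemma 17.** *If some base $D$ is exact and some $B\in\mathfrak B_D$ does not have finite duality, then $Q$ detects paths.*

*Proof.* Suppose that $s$ and $t$ are disconnected in $H$. Then $B\langle H\rangle\to B$: send $(x,b,b')$ to $b$ on the component of $s$, and to $b'$ elsewhere. If they are connected, then $B\langle H\rangle\not\to B$, by Proposition 16.

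For ordinary $x$, a triple $(x,b,b')$ in which $b$ and $b'$ have different labels lies in no relation, and we discard it. Then $B\langle H\rangle$ is a multigraph. Let $M_H$ be its disjoint union with $B$. Since $B$ maps to no other member of $\mathfrak B_D$, the multigraph $M_H$ maps to some member iff $s$ and $t$ are disconnected.

We turn $M_H$ into a labelled graph by a random blow-up, as in Feder and Vardi (1998), but of a size that does not depend on $H$. Let $\beta$ bound the sizes of the members of $\mathfrak B_D$. Choose a number $L$ and an edge label $\lambda(u,w)$ for all distinct $u,w\in[L]$, with $\lambda(w,u)=\lambda(u,w)^-$, such that every edge label occurs between any two subsets of $[L]$ of size at least $L/\beta$. The two subsets need not be disjoint. A random choice fails with probability at most $O(4^L)\,2^{-\Omega(L^2)}$, so a suitable one exists for large $L$.

For a multigraph $M$, let $M^\sharp$ have the vertices $(x,u)\in M\times[L]$, labelled as $x$. For $u\ne w$, join $(x,u)$ to $(y,w)$ with the label $\lambda(u,w)$ if $(x,y)$ has this label in $M$. Then $M^\sharp$ is a labelled graph, and $M^\sharp\to M$.

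Conversely, suppose that $M^\sharp\to B'$ with $B'\in\mathfrak B_D$. Send each $x\in M$ to a most frequent image of the vertices $(x,u)$. This image is taken at least $L/\beta$ times, so the choice of $\lambda$ makes the resulting map a homomorphism $M\to B'$.

Thus $M$ and $M^\sharp$ map to the same members of $\mathfrak B_D$. By exactness, $Q_D(M_H^\sharp)$ holds iff $s$ and $t$ are connected. As $L$ and $\lambda$ are fixed, the ABox given by $D$ and $M_H^\sharp$ is built by a gadget. ∎

We can now prove the main result.

**Theorem 18.** *Let $Q$ be an OMQ consisting of an $\mathcal{ALC}$ TBox, a signature $\Sigma$ and a UCQ.*

1. *If $Q$ is tree-rewritable, then $\mathrm{Inf}(Q,\Pi)$ is solvable in polynomial time for every template $\Pi$ over $\Sigma$.*
2. *Otherwise $\mathrm{Inf}(Q,\Pi)$ is $\#\mathrm P_1$-hard for some template $\Pi$ over $\Sigma$, and the conclusion of Theorem 13 holds for this template.*

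*Proof.* The first claim is Theorem 8. For the second, suppose that $Q$ detects neither paths nor triangles. By Theorems 11 and 13, it suffices to show that $Q$ is tree-rewritable. By Lemmas 15 and 17, every base $D$ is exact and every member of every $\mathfrak B_D$ has finite duality.

Consider an ABox that satisfies $Q$, with base $D$ and labelled graph $G$. By exactness, $G$ maps to no $B\in\mathfrak B_D$. For each such $B$, choose a tree from its finite set $\mathcal F$ and a homomorphism from this tree to $G$. Take the disjoint union of these trees, give each vertex the label of its image, and add the converse of each edge.

The result is a labelled forest $F$ with $F\to G$, whose size is bounded in terms of $Q$. It maps to no member of $\mathfrak B_D$, so $Q_D(F)$ holds by Lemma 14. Read the ABox given by $D$ and $F$ as a CQ, with the vertices of $F$ as variables. This CQ is acyclic and holds in the given ABox. It also implies $Q$, by closure under homomorphisms. Only finitely many CQs arise in this way, and their disjunction is the required rewriting. ∎

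So far the TBox has been certain. The theorem extends to TBoxes with global contexts.

**Corollary 19.** *Let the axioms of $\mathcal T$ be labelled with contexts over global variables. If $(\mathcal T_\omega,\Sigma,q)$ is tree-rewritable for every valuation $\omega$ of these variables, then inference takes polynomial time for every template containing them. Otherwise it is $\#\mathrm P_1$-hard for some such template.*

*Proof.* For the upper bound, condition on the global variables, as in Theorem 8. For the lower bound, use tables that give probability $1$ to a valuation whose OMQ is not tree-rewritable. ∎

Finally, we relate the criterion to a familiar one.

**Corollary 20.** *For OMQs whose query contains at most one individual name, it is decidable which case of Theorem 18 applies. For inconsistency and instance queries, the first case applies iff the OMQ is first-order rewritable.*

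*Proof.* It is decidable whether an OMQ has a UCQ rewriting (Feier et al. 2019). If it has one, we find it by enumeration, since equivalence of OMQs is decidable (Bienvenu et al. 2014). Delete redundant disjuncts, and replace the others by their cores. The result is unique up to renaming variables, and the core of an acyclic CQ is acyclic. So the OMQ is tree-rewritable iff all remaining CQs are acyclic.

For inconsistency and instance queries, Bienvenu et al. (2014) describe the ABoxes that violate $Q$ as those mapping to one of finitely many structures, with at most one marked element. They show that, if $Q$ is first-order rewritable, these structures can be chosen to have finite duality when the mark is read as a unary relation. In the resulting trees, replace the marked vertices by the individual name of the query. Choosing one tree for each structure, in all possible ways, gives a rewriting into acyclic CQs. The converse is immediate. ∎

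## 7 Conclusions

We have classified the $\mathcal{ALC}$ TBoxes and unions of conjunctive queries that admit lifted inference over all templates. Unless every function in $\#\mathrm P_1$ is computable in polynomial time, they are exactly the tree-rewritable ones. Both recursion and an unavoidable cycle in the query allow a signed count of worlds to recognise grids. The proof of the dichotomy uses the ontology only through Proposition 1 and closure under homomorphisms. It therefore applies to all monadic disjunctive Datalog queries over unary and binary relations, including OMQs with inverse roles and role hierarchies (Bienvenu et al. 2014).

Several questions remain. With one individual per object, some recursive queries are tractable and others are hard (Corollary 12), and we do not know the boundary. We also do not know whether hardness holds for fixed *rational* tables. Finally, conjunctive queries over transitive roles fall outside Proposition 1 and will require a different analysis.
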